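# Distributional Replication by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ and $Y$ be continuously distributed, and let a price be attached to every transformation $\theta$ of $X$. Beare (2009) proposed a sieve estimator of the cheapest $\theta$ that gives $\theta(X)$ the distribution of $Y$. He proved that, in the limit, the estimator produces the right distribution at no more than the minimum price. We give a short, elementary proof of this theorem. The conclusion about price follows from a count of discordant pairs at one nonrandom function. The conclusion about distribution then needs only a law of large numbers without a rate, which we prove in full. Donsker's theorem, entropy bounds and chaining are not used. The argument also allows a wider range of tuning parameters.

**Keywords and phrases:** distributional replication; sieve estimation; rank inequalities; VC-dimension.

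**JEL classifications:** primary C14; secondary G11.

## 1 Introduction

Let $X$ and $Y$ be random variables, and call $\theta$ a *replicating function* if $\theta(X)$ is distributed as $Y$. Given a price functional $p$ and $n$ observations on each variable, one would like to find a replicating function of nearly minimal price. Beare (2009) does so by measuring the discrepancy $M_n(\theta)$ between the empirical distributions of $\theta(X)$ and $Y$. He retains the members of a sieve $\Theta_n$ whose discrepancy is within $\lambda_n$ of the smallest, and selects one that is nearly cheapest. His main result, Theorem 3.3, says that this estimator asymptotically reproduces the law of $Y$ and costs no more than any exact replicating function. Our purpose is to prove that theorem by simpler means.

The problem comes from finance, where $X$ is a market payoff and $Y$ is the payoff of a hedge fund. Amin and Kat (2003), building on Dybvig (1988), replicate the fund's distribution with an increasing function of $X$. Beare's procedure allows the cheapest function to be nonmonotone. His is the only proof of its consistency that we know. A journal version appeared as Beare (2021). We have not consulted that version, and our comparisons and theorem numbers refer to the 2009 text.

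The original proof introduces a population criterion $M$ and develops its properties in four theorems. It then shows that $M_n$ approximates $M$ uniformly over $\Theta_n$ at the rate $\sqrt{\mathcal V_n/n}$, where $\mathcal V_n$ is the VC-major dimension of the sieve. That step draws on Donsker's theorem, the covering number bound for VC-classes, the bracketing bound for monotone functions, and two maximal inequalities proved by chaining (van der Vaart and Wellner, 1996, Theorems 2.6.7, 2.7.5, 2.14.1 and 2.14.2). Substituting the elementary inequality of Vapnik and Červonenkis (1971) does not recover the theorem, because it costs a logarithmic factor that the assumptions on $\lambda_n$ cannot absorb.

Our proof differs in two ways. First, it separates the need for a rate from the need for uniformity. A rate is needed only to show that one nonrandom, nearly cheapest function is retained. Uniformity is needed only to transfer the fit of the estimator from the sample to the population, and there the error need merely vanish. The device of comparing with a fixed member of the sieve is already in Beare's proof, although he controls that member through the uniform bound. A similar separation between optimality and feasibility is familiar in chance constrained optimization; see Luedtke and Ahmed (2008).

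Second, we dispense with the population criterion. The statistic $M_n$ depends only on ranks, and two counting arguments supply all that we need to know about it. The one nonelementary result on which the proof relies is the measurable projection theorem, whose sole use is to show that certain sets are measurable.

Section 2 gives the two rank inequalities. Section 3 defines the estimator and states the consistency theorem. Section 4 describes a consequence for option portfolios, and section 5 concludes. Proofs are in the appendix. Each numbered assumption stays in force once it has been stated.

## 2 Replicating Functions and Rank Inequalities

This section fixes notation and records two deterministic facts about pairs of empirical distribution functions.

Write $P^X,P^Y$ for the laws of the real random variables $X,Y$, and $F^X,F^Y$ for their distribution functions. Let $R^X$ be the closure of $\{x:0<F^X(x)<1\}$, and define $R^Y$ likewise.

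**Assumption 2.1.** Neither $P^X$ nor $P^Y$ has an atom.

Let $\Theta$ consist of the Borel maps from $R^X$ to $R^Y$, with the pseudometric

$$d(\theta_0,\theta_1)=E\,|F^Y(\theta_0(X))-F^Y(\theta_1(X))|.$$

For $\theta\in\Theta$, put $F^X(y;\theta)=P^X\{x:\theta(x)\le y\}$.

**Definition 2.1.** The set of *replicating functions* is $\Theta^*=\{\theta\in\Theta:F^X(\cdot\,;\theta)=F^Y\}$.

The probability integral transform shows that $\Theta^*$ is nonempty.

Now let $y_1<\dots<y_n$ be real numbers, and let $w_1,\dots,w_n$ be real numbers listed in any order, with ties permitted. Define

$$G(y)=\frac1n\sum_{j=1}^n1(w_j\le y),\qquad H(y)=\frac1n\sum_{i=1}^n1(y_i\le y),\qquad D=\frac1n\sum_{i=1}^n\Big|G(y_i)-\frac in\Big|.$$

Our first inequality says that when $D$ is small, $G$ and $H$ are close everywhere.

**Theorem 2.1.** *For every $y\in\mathbb R$, we have $|G(y)-H(y)|\le\sqrt{2D}+1/n$.*

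The second says that $D$ is small whenever a common monotone transformation brings both lists close to an evenly spaced grid.

**Theorem 2.2.** *For every nondecreasing $F:\mathbb R\to\mathbb R$,*

$$D\le\frac2n+\frac2n\sum_{i=1}^n\Big|F(y_i)-\frac in\Big|+\frac2n\sum_{j=1}^n\Big|F(w_j)-\frac jn\Big|.$$

**Remark 2.1.** Theorem 2.1 is a finite sample form of the monotonicity argument behind Beare's Theorem 2.4. Theorem 2.2 adapts the idea of Diaconis and Graham (1977) that the number of inversions of a permutation is bounded by its total displacement.

## 3 Consistency of the Sieve Estimator

We now bring in the data and the estimator. Assumptions 3.1–3.3 are those of Beare (2009).

**Assumption 3.1.** On a complete probability space $(\Omega,\mathcal F,P)$, the sequence $X_1,X_2,\dots$ is iid with law $P^X$, and the sequence $Y_1,Y_2,\dots$ is iid with law $P^Y$.

Dependence between the two sequences is unrestricted. After a change on a null set, each $X_i$ takes values in $R^X$. Let $F_n^Y$ and $F_n^X(\cdot\,;\theta)$ be the empirical distribution functions of $Y_1,\dots,Y_n$ and of $\theta(X_1),\dots,\theta(X_n)$, and set

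$$M_n(\theta)=\frac1n\sum_{i=1}^n|F_n^X(Y_i;\theta)-F_n^Y(Y_i)|.$$

The $Y_i$ are almost surely distinct. On that event, for every $\theta$, $M_n(\theta)$ is the quantity $D$ of section 2, with the sorted $Y_i$ as the $y_i$ and the $\theta(X_j)$, in any order, as the $w_j$. A suitable order turns Theorem 2.2 into the following bound.

**Theorem 3.1.** *For all nonrandom $\theta\in\Theta$ and $\theta^*\in\Theta^*$, we have $EM_n(\theta)\le2d(\theta,\theta^*)+6/\sqrt n$.*

**Remark 3.1.** Up to discretization, $M_n(\theta)$ is the area between a P-P plot and the diagonal. Beare and Kaji (2026, Lemma 3) control the $L^1$ error of a P-P plot at the same rate using the Dvoretzky–Kiefer–Wolfowitz inequality. We need only the mean and variance of a uniform order statistic.

To handle functions chosen after seeing the data, we restrict them to a sieve of sets $\Theta_n\subseteq\Theta$. Let $\mathcal B(\Theta_n)$ be the Borel σ-field of $(\Theta_n,d)$.

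**Definition 3.1.** A finite set is *shattered* by $\Theta_n$ if each of its subsets is its intersection with $\{x\in R^X:\theta(x)>c\}$ for some $\theta\in\Theta_n$ and $c\in\mathbb R$. The *VC-major dimension* $\mathcal V_n$ is the least positive integer $k$ such that no set of $k$ points is shattered, or $\infty$ if there is no such integer.

**Assumption 3.2.** Every $\Theta_n$ is nonempty and has $\mathcal V_n<\infty$. The measurable space $(\Theta_n,\mathcal B(\Theta_n))$ is Souslin, and the map $(\theta,x)\mapsto\theta(x)$ is $\mathcal B(\Theta_n)\otimes\mathcal B(R^X)$-measurable.

**Remark 3.2.** A Souslin space is in particular a measurable image of a Polish space. The condition enters through the following standard result (Sainte-Beuve, 1974; Dudley, 1999, Theorem 5.3.2). Let $C$ be a product measurable subset of the product of a complete probability space and a Souslin space. Then the projection of $C$ on the first factor is measurable. If that projection is the whole factor, then $C$ contains the graph of a measurable map.

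The next result is a form of the Vapnik–Červonenkis law of large numbers.

**Theorem 3.2.** *Suppose that $\mathcal V_n/n\to0$, and let $\vartheta_n:\Omega\to\Theta_n$ be any measurable maps. Then, for every $y\in\mathbb R$,*

$$E|F_n^X(y;\vartheta_n)-F^X(y;\vartheta_n)|\to0.$$

**Remark 3.3.** We claim no novelty for Theorem 3.2, and prove it so that the whole argument is on view. The second sample used in the proof is due to Vapnik and Červonenkis (1971). The counting lemma is that of Sauer (1972) and Shelah (1972), in the form given by Pajor (1985). The exponential moment calculation is standard; see Devroye and Lugosi (2001, chapters 2–3), or Portier (2026) for a recent use.

**Assumption 3.3.** The price functional $p:\Theta\to[0,\infty)$ is $d$-continuous.

Given positive numbers $\lambda_n$ and $\epsilon_n$, put

$$\hat\Theta_n^*=\Big\{\theta\in\Theta_n:M_n(\theta)\le\inf_{\Theta_n}M_n+\lambda_n\Big\}.$$

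The estimator is any measurable map $\hat\theta_n:\Omega\to\Theta_n$ such that

$$\hat\theta_n\in\hat\Theta_n^*\quad\text{and}\quad p(\hat\theta_n)\le\inf_{\hat\Theta_n^*}p+\epsilon_n.\tag{3.1}$$

**Remark 3.4.** Our theorem covers every such map. For completeness, here is Beare's argument that one exists. By Assumption 3.2, $M_n$ is jointly measurable in $(\omega,\theta)$. Each set $\{\inf_{\Theta_n}M_n<c\}$ is therefore the projection of a product measurable set, and is measurable by Remark 3.2. Hence the graph of $\hat\Theta_n^*$ is product measurable, and a second projection shows that $\inf_{\hat\Theta_n^*}p$ is measurable. The pairs $(\omega,\theta)$ satisfying (3.1) thus form a product measurable set. Its section at each $\omega$ is nonempty, since $M_n,p\ge0$ and $\lambda_n,\epsilon_n>0$. Remark 3.2 now supplies $\hat\theta_n$.

**Assumption 3.4.** The sequences $\lambda_n$, $\epsilon_n$, $1/(n\lambda_n^2)$ and $\mathcal V_n/n$ tend to zero. There is a $d$-dense subset $\Theta^\dagger$ of $\Theta^*$ such that $\inf_{\theta\in\Theta_n}d(\theta,\theta^\dagger)=o(\lambda_n)$ for every $\theta^\dagger\in\Theta^\dagger$.

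We come to the main result. Let $P^{\hat\theta_n(X)}$ be the law of $\hat\theta_n(X)$ when $X$ is independent of $\hat\theta_n$, and let $p^*=\inf_{\Theta^*}p$.

**Theorem 3.3.** *The laws $P^{\hat\theta_n(X)}$ converge weakly to $P^Y$, and $P\{p(\hat\theta_n)>p^*+\varepsilon\}\to0$ for every $\varepsilon>0$.*

**Remark 3.5.** This contains Beare's Theorem 3.3. He assumes that $\lambda_n\to0$ and $\mathcal V_n/(n\lambda_n^2)\to0$. These conditions give $\mathcal V_n/n\to0$ and, since $\mathcal V_n\ge1$, also $1/(n\lambda_n^2)\to0$. His approximation condition is the same as ours. The requirement $\epsilon_n\to0$ appears in his Remark 3.8 and is used in his proof. He also takes the sieves to be nested and $F^X,F^Y$ to be strictly increasing on $R^X,R^Y$, neither of which we need.

## 4 Tuning Parameters for Option Portfolios

In this section we illustrate what is gained by removing the joint restriction on $\mathcal V_n$ and $\lambda_n$. Nothing here is used in the proofs.

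In Beare's application, $\Theta_n$ consists of the nonnegative payoffs available from a bond, the base asset, and options at $m_n$ strike prices. Suppose that the strikes divide $[0,\infty)$ into intervals whose largest $P^X$-probability is $O(1/m_n)$. In that setting his Theorems 4.1 and 4.2 verify Assumption 3.2 with $\mathcal V_n=m_n+3$. They also give an approximation error of $O(1/m_n)$ on a dense subset of $\Theta^*$.

Take $m_n$ of order $n^a$ and $\lambda_n$ of order $n^{-b}$. The original theorem applies when $0<b<a<1-2b$, which forces $b<1/3$. Theorem 3.3 above applies whenever

$$0<b<a<1\quad\text{and}\quad b<1/2.$$

Tightening the tolerance $\lambda_n$ therefore no longer reduces the number of strikes that may be used.

## 5 Conclusion

We have derived the consistency of Beare's estimator from two rank inequalities and an elementary law of large numbers. The complexity of the sieve plays no part in the conclusion about price. In the conclusion about distribution it enters only through the condition $\mathcal V_n=o(n)$. Beare's uniform rate for $M_n$ is not recovered here, because the consistency theorem does not require it.

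Serial dependence remains a natural direction for further work. Since the inequalities of section 2 are deterministic, they would carry over unchanged. What would be needed are substitutes for the moment calculations and for Theorem 3.2.

## A Mathematical Appendix

**Proof of Theorem 2.1.** Let $k=nH(y)$, $l=nG(y)$ and $r=|k-l|$. We may suppose that $r\ge1$. If $k<i\le l$, then $y_i>y$, so $nG(y_i)\ge l\ge i$. If $l<i\le k$, then $y_i\le y$, so $nG(y_i)\le l<i$. In either case $|nG(y_i)-i|\ge|l-i|$. Summing over these $r$ indices gives

$$n^2D\ge0+1+\dots+(r-1)\ge(r-1)^2/2.$$

Hence $r/n\le\sqrt{2D}+1/n$. □

**Proof of Theorem 2.2.** Call the pair $(i,j)$ *discordant* if $1(w_j\le y_i)\ne1(j\le i)$. Since

$$nG(y_i)-i=\sum_{j=1}^n\big(1(w_j\le y_i)-1(j\le i)\big),$$

there are at least $n^2D$ discordant pairs.

Put $u_i=nF(y_i)$ and $v_j=nF(w_j)$. For a discordant pair, the midpoint $m=(i+j)/2$ lies between $i$ and $u_i$ or between $j$ and $v_j$, endpoints included. Indeed, if $j\le i$, then $j\le m\le i$ and $u_i\le v_j$, so either $u_i\le m\le i$ or $j\le m\le v_j$. If $j>i$, the same holds with the inequalities reversed.

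For fixed $i$ the midpoints are spaced $1/2$ apart, so at most $2|u_i-i|+1$ of them lie between $i$ and $u_i$. Likewise, for fixed $j$, at most $2|v_j-j|+1$ lie between $j$ and $v_j$. Therefore

$$n^2D\le2n+2\sum_{i=1}^n|u_i-i|+2\sum_{j=1}^n|v_j-j|.$$

Division by $n^2$ completes the proof. □

**Proof of Theorem 3.1.** Each of the samples $U_i=F^Y(Y_i)$ and $V_j=F^Y(\theta^*(X_j))$ is iid uniform on $[0,1]$. Denote their order statistics by $U_{(i)}$ and $V_{(j)}$. Apply Theorem 2.2 with $F=F^Y$, listing the values $\theta(X_j)$ in increasing order of $V_j$. With the triangle inequality this gives, almost surely,

$$M_n(\theta)\le\frac2n+\frac2n\sum_{i=1}^n\Big|U_{(i)}-\frac in\Big|+\frac2n\sum_{j=1}^n\Big|V_{(j)}-\frac jn\Big|+\frac2n\sum_{j=1}^n|F^Y(\theta(X_j))-V_j|.$$

The last term has mean $2d(\theta,\theta^*)$. The $i$th uniform order statistic has mean $i/(n+1)$, which is within $1/(n+1)\le1/(2\sqrt n)$ of $i/n$. Its variance is

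$$\frac{i(n+1-i)}{(n+1)^2(n+2)}\le\frac1{4n}.$$

Its expected distance from $i/n$ is thus at most $1/\sqrt n$. It follows that $EM_n(\theta)\le2/n+4/\sqrt n+2d(\theta,\theta^*)$, which implies the claim. □

**Proof of Theorem 3.2.** Fix $y\in\mathbb R$ and $t\in(0,1)$. For $z\in(R^X)^{2n}$, let $\beta(\theta,z)\in\{0,1\}^{2n}$ have coordinates $1(\theta(z_k)>y)$, and let $T(z)=\{\beta(\theta,z):\theta\in\Theta_n\}$.

We begin by bounding the size of $T(z)$. Say that $T\subseteq\{0,1\}^m$ shatters $I\subseteq\{1,\dots,m\}$ if its projection on the coordinates in $I$ is all of $\{0,1\}^I$. We claim that $T$ shatters at least $|T|$ sets. This is clear for $m=0$. For $m\ge1$, split $T$ into $T_0$ and $T_1$ according to the last coordinate. By induction, $T_a$ shatters a family $\mathcal I_a$ of at least $|T_a|$ subsets of $\{1,\dots,m-1\}$. Then $T$ shatters each $I\in\mathcal I_0\cup\mathcal I_1$, and also $I\cup\{m\}$ for each $I\in\mathcal I_0\cap\mathcal I_1$. These are $|\mathcal I_0|+|\mathcal I_1|\ge|T|$ sets, as claimed.

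If $T(z)$ shatters $I$, then the points $z_k$, $k\in I$, are distinct and are shattered by $\Theta_n$, so $|I|<\mathcal V_n$. Hence

$$|T(z)|\le\sum_{k<\mathcal V_n}\binom{2n}k\le t^{-2\mathcal V_n}(1+t^2)^{2n}\le t^{-2\mathcal V_n}e^{2nt^2}=:K.$$

Next, on a product extension of $\Omega$, take $X_1',\dots,X_n'$ iid with law $P^X$ and independent of $\mathcal F$. Let $Z=(X_1,\dots,X_n,X_1',\dots,X_n')$, and put

$$s(b)=\sum_{i=1}^n(b_{n+i}-b_i),\qquad S=s(\beta(\vartheta_n,Z)).$$

Since $E(S\mid\mathcal F)=n\big(F_n^X(y;\vartheta_n)-F^X(y;\vartheta_n)\big)$, it suffices to prove that $E|S|/n\to0$.

Let $\mu$ be the completed law of $Z$. For $b\in\{0,1\}^{2n}$, define $q(b)=\mu\{z:b\in T(z)\}$. The set here is the projection of $\{(z,\theta):\beta(\theta,z)=b\}$, so it is measurable by Assumption 3.2 and Remark 3.2. We have

$$P\{\beta(\vartheta_n,Z)=b\}\le q(b)\qquad\text{and}\qquad\sum_bq(b)=\int|T(z)|\,\mathrm d\mu(z)\le K.$$

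Because $Z$ has iid coordinates, $q(b)$ is unchanged when $b_i$ and $b_{n+i}$ are exchanged. Using Jensen's inequality, averaging over all $2^n$ combinations of these exchanges, and applying $\cosh t\le e^{t^2/2}$, we obtain

$$e^{tE|S|}\le\sum_bq(b)\big(e^{ts(b)}+e^{-ts(b)}\big)=2\sum_bq(b)\prod_{i=1}^n\cosh\big(t(b_{n+i}-b_i)\big)\le2Ke^{nt^2/2}.$$

Taking logarithms gives

$$\frac{E|S|}n\le\frac{\log2+2\mathcal V_n\log(1/t)}{nt}+\frac{5t}2.$$

Let $n\to\infty$, and then let $t\to0$. □

**Proof of Theorem 3.3.** Fix $\varepsilon>0$. Since $p$ is continuous and $\Theta^\dagger$ is dense in $\Theta^*$, some $\theta^\dagger\in\Theta^\dagger$ has $p(\theta^\dagger)<p^*+\varepsilon$. By Assumption 3.4 there are nonrandom $\theta_n\in\Theta_n$ with $d(\theta_n,\theta^\dagger)=o(\lambda_n)$. Let $A_n=\{M_n(\theta_n)\le\lambda_n\}$. Markov's inequality and Theorem 3.1 give

$$P(A_n^c)\le\frac{2d(\theta_n,\theta^\dagger)}{\lambda_n}+\frac6{\lambda_n\sqrt n}\to0.$$

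On $A_n$ we have $\theta_n\in\hat\Theta_n^*$, because $M_n\ge0$. By (3.1), therefore,

$$p(\hat\theta_n)\le p(\theta_n)+\epsilon_n\quad\text{and}\quad M_n(\hat\theta_n)\le M_n(\theta_n)+\lambda_n\le2\lambda_n\qquad\text{on }A_n.\tag{A.1}$$

Since $p(\theta_n)+\epsilon_n\to p(\theta^\dagger)<p^*+\varepsilon$, the first part of (A.1) proves the assertion about price.

Now fix $y\in\mathbb R$. The second part of (A.1) and Theorem 2.1 give

$$E|F_n^X(y;\hat\theta_n)-F_n^Y(y)|\le2\sqrt{\lambda_n}+\frac1n+P(A_n^c)\to0.$$

Together with Theorem 3.2, this shows that $E|F^X(y;\hat\theta_n)-F_n^Y(y)|\to0$. Finally, $EF_n^Y(y)=F^Y(y)$, so by Tonelli's theorem

$$P^{\hat\theta_n(X)}(-\infty,y]=EF^X(y;\hat\theta_n)\to F^Y(y).$$

As $y$ was arbitrary, $P^{\hat\theta_n(X)}$ converges weakly to $P^Y$. □
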